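# Exact Network Conditions for Efficient Information Aggregation under Empiricist Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Nguyen (2022), individuals receive binary signals at random times, act once within $R$ rounds, and observe only their neighbors. That paper shows that on clique trees the long-run play of empiricist learners is best for everyone, among plays that treat the two states symmetrically. This paper replaces the clique-tree condition with exact conditions in the same model. For every network and every $R$, it characterizes the individuals whom no symmetric play can help in any environment. Strong efficiency among symmetric plays holds in every environment if and only if every cycle of length at most $2R-2$ is a clique. Among symmetric plays, the same condition characterizes Pareto efficiency in every environment, including those with ties, and maximal total welfare in almost every environment. When asymmetric plays are admitted and $R\ge3$, Pareto efficiency holds in almost every environment if and only if the network has no induced path or cycle on four individuals.

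## 1 Introduction

A person who posts an opinion online wants to be right. Her friends then use the post as evidence, and she has no reason to ask whether a different post would have served them better. On which networks does this make no difference?

Nguyen (2022) studies this question in a model where news arrives at random times and travels one link per round. Individuals with empiricist learning rules come to respond optimally to what they observe. The main efficiency result, Theorem 2 of that paper, says that on a clique tree the resulting play is *strongly efficient*: no symmetric play makes anyone better off. Its Theorem 3 shows that strong efficiency can fail on every other network, given enough rounds.

Three questions remain. First, one incomplete cycle anywhere in the network makes the positive theorem silent about everyone, even if news has no time to travel around that cycle. Second, the converse lets one individual gain at another's expense, and failure of Pareto efficiency is shown only in two examples. Third, comparisons with asymmetric plays are also limited to examples. This paper gives an exact network condition for each question.

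Theorem 1 treats one individual on an arbitrary network. No symmetric play can help her, in any environment, if and only if she is *sheltered*. Roughly, this means that nearby individuals have unique shortest paths to her and that paths starting from linked individuals stay side by side. Everyone on a clique tree is sheltered, so Nguyen's theorem is a special case. An individual can also be sheltered while lying on a short incomplete cycle.

Theorem 2 treats the whole network. With $R$ rounds, strong efficiency among symmetric plays holds in every environment exactly when all cycles of length at most $2R-2$ are complete. This covers every network of girth at least $2R-1$. Its converse is stronger than Nguyen's. On every other network, with the same $R$, some environment admits a symmetric Pareto improvement. That improvement uses an exact indifference, but total welfare can be raised on an open set of environments.

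Theorem 3 drops symmetry. For $R\ge3$, the long-run play is Pareto efficient among all plays in almost every environment exactly when linked individuals have nested neighborhoods. This class contains networks that are not clique trees, and it excludes every clique tree of diameter at least three.

The model is Nguyen's, as are the induction along a tree and the basic sources of inefficiency: correlated neighbors, pooled diffusions, and favors traded across rounds. What is new is the exact boundaries and the arguments that work on an arbitrary network. The main difficulty in the Pareto results is that a change meant to help one neighbor is also seen by others, none of whom may be hurt.

Section 2 sets up the model. Sections 3, 4 and 5 present the three theorems. Section 6 discusses related work and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Model

### 2.1 Objective environment

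Fix a finite connected undirected network $G$ on a set $N$, and a number of rounds $R$. Write $v\sim w$ for a link and $d$ for distance. Let $N_v$ be the set of neighbors of $v$, and let $\bar N_v=N_v\cup\{v\}$. A cycle is *complete* if all its members are linked to each other. A *clique tree* is a network in which every cycle is complete.

The state $\theta$ is uniform on $\{-1,1\}$. A $\{-1,1\}$-valued variable $X$ has *strength* $\beta$ if $\mathbb E[\theta X\mid\theta]=\beta$ in both states. Individual $v$ has a signal $s_v$ of strength $b_v$, so its quality is $(1+b_v)/2$. Signals are independent given $\theta$. The signal of $v$ arrives in round $\tau_v\in\{1,\dots,R,\infty\}$, drawn from a distribution $H_v$ independently of everything else.

An *environment* is a pair $e=(H,b)$ in which each $H_v$ has full support and each $b_v\in(0,1)$. Open sets and "almost every" refer to this finite-dimensional parameter space. Points of its closure are called *limit environments*. They are used only in proofs.

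### 2.2 Timeline

News first reaches $v$ in round
$$T_v=\min_{k\in N}\{\tau_k+d(k,v)\}.$$
Thus $|T_v-T_w|\le1$ for linked individuals with finite times. If $T_v\le R$, then $v$ chooses $a_v\in\{-1,1\}$ in round $T_v$. Her *observation set* $M_v$ consists of the neighbors $c$ with $T_c=T_v-1$, together with $v$ herself if $\tau_v=T_v$. Her *inputs* are the actions of those neighbors and, if $v\in M_v$, her signal. Her observation $h_v$ consists of $T_v$, $M_v$ and the inputs. If $T_v>R$, she guesses without information and nobody observes her.

### 2.3 Plays and notions of efficiency

A *rule* maps an individual's observation to a distribution over actions, implemented by a private randomization device. A *play* $\psi$ is a profile of rules. It is *symmetric* if reversing all of an individual's inputs reverses the distribution of her action. These are Nguyen's feasible, and symmetric feasible, stationary functions of play. Payoffs are
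$$U_v(\psi)=\mathbb E[\theta a_v]=2\Pr(a_v=\theta)-1,\qquad U_v^t(\psi)=\mathbb E[\theta a_v\mathbf 1\{T_v=t\}].$$

A play is *Bayesian* if every rule chooses a most likely state at each observation of positive probability. Bayesian plays can be built round by round. Let $\psi^*$ be the one that randomizes evenly at ties. It is symmetric, by induction on rounds. An environment is *tie-free* if under $\psi^*$ no observation with at least one input gives posterior $1/2$.

Theorem 1 of Nguyen (2022) identifies $\psi^*$ as the long-run play under empiricist learning rules and smooth decision rules. Like that paper's efficiency results, the results below are statements about $\psi^*$. No proof uses the convergence theorem.

Within a class of plays, $\psi^*$ is *strongly efficient* if it maximizes every $U_v$. It is *Pareto efficient* if no play in the class raises some $U_v$ without lowering another. *Total welfare* is $\sum_vU_v$.

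### 2.4 Preliminary facts

The best payoff obtainable from two conditionally independent inputs of nonnegative strength is the larger strength. The majority of three such inputs has strength
$$\tfrac12(\beta_1+\beta_2+\beta_3-\beta_1\beta_2\beta_3),\tag{1}$$
and taking the majority is optimal when the three strengths are equal.

Suppose $T_v\le R$. Call $k$ a *source* of $v$ if $\tau_k+d(k,v)=T_v$, and let $S_v$ be the set of sources. Call $c$ *upstream* of $v$ if $T_c+d(c,v)=T_v$.

**Lemma 1.** *Suppose $T_v\le R$.*

1. *Everyone upstream of $v$ lies on a shortest path from a source to $v$. On every such path of positive length, the individual just before $v$ belongs to $M_v$. Moreover,*
$$S_v=(M_v\cap\{v\})\cup\bigcup_{c\in M_v\setminus\{v\}}S_c.$$
2. *Given $\tau$, the action $a_v$ depends only on the signals and randomization devices of upstream individuals. If $S_v\subseteq K$, then $T_v$, $M_v$ and $a_v$ are unchanged when $\tau_k$ is reset to $\infty$ for all $k\notin K$.*

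**Lemma 2.** *For every limit environment $e_0$, there is a finite set of symmetric plays, each Bayesian at $e_0$, that contains $\psi^*(e)$ for all environments $e$ near $e_0$.*

**Lemma 3.** *Almost every environment is tie-free.*

*Proof of Lemmas 1–3.* See Appendix A.1. □

The payoff of a fixed play is a polynomial in $e$. Suppose that every symmetric Bayesian play at $e_0$ has a modification that strictly raises certain payoffs. By Lemma 2, the same is then true of $\psi^*$ on a nonempty open set of environments.

## 3 Efficiency for one individual

Fix an individual $i$, and call $|v|=d(v,i)$ the *depth* of $v$.

**Definition 1.** (Sheltered individuals) Individual $i$ is *$r$-sheltered* if the following hold.

- **(S1)** Every $v$ with $1\le|v|\le r-1$ has exactly one neighbor $p(v)$ of smaller depth, called her *parent*.
- **(S2)** If $v\sim v'$ and $|v|=|v'|\le r-2$, then $p(v)$ and $p(v')$ are equal or linked.

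An individual linked to everyone is $r$-sheltered for all $r$. So is the apex of the "house", a square with a triangle on one side, although she lies on an incomplete five-cycle. In the house, the two individuals of depth two are linked, but so are their parents.

**Theorem 1.** *Fix $G$, $R$ and $i$.*

1. *If $i$ is $r$-sheltered, then $U_i^t(\psi)\le U_i^t(\psi^*)$ for every environment, every symmetric play $\psi$ and every $t\le\min\{r,R\}$.*
2. *If $i$ is not $R$-sheltered, then on a nonempty open set of environments some symmetric play gives her strictly more than $\psi^*$.*

*Hence $\psi^*$ maximizes $U_i$ among symmetric plays in every environment if and only if $i$ is $R$-sheltered.*

*Proof sketch.* Condition (S1) defines a tree directed toward $i$. Suppose $v$ hears only from her children. Then none of those children has heard from someone of the child's own depth: by (S2), that person's parent would also have been heard by $v$. So $v$ knows from her own observation set that her information came up the tree, and she solves the same problem as she would on the tree alone. On a tree, higher strengths at the children give a higher strength at the parent. For part 2, a failure of (S1) produces correlated inputs, and a failure of (S2) makes someone pool a diffusion that matters to $i$ with one that does not. The full proofs are in Appendices A.2 and A.3. □

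The theorem also bounds what can be gained after round $r$.

**Corollary 1.** *Suppose $i$ is $r$-sheltered. In every environment, every symmetric play satisfies*
$$U_i(\psi)-U_i(\psi^*)\le\Pr(r<T_i\le R).$$
*If each signal arrives in round 1 with probability at least $\eta$, this is at most $(1-\eta)^m$, where $m$ is the number of individuals within distance $r-1$ of $i$.*

*Proof.* Apply Theorem 1 to rounds $t\le r$. In later rounds, $U_i^t(\psi^*)\ge0$ and $U_i^t(\psi)\le\Pr(T_i=t)$. Finally, $T_i>r$ requires that none of the $m$ individuals receive a signal in round 1. □

On a $\Delta$-regular network with $\Delta\ge3$ and girth at least $2r-1$, everyone is $r$-sheltered and $m\ge(\Delta-1)^{r-1}$. For fixed $\eta>0$, the possible gain is then doubly exponentially small in the girth, whatever $R$ and the signal strengths are.

## 4 Efficiency for the whole network

### 4.1 The characterization

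**Theorem 2.** *Fix $G$ and $R$. The following are equivalent.*

- *(i) Every cycle of length at most $2R-2$ is complete.*
- *(ii) In every environment, $\psi^*$ is strongly efficient among symmetric plays.*
- *(iii) In every environment, $\psi^*$ is Pareto efficient among symmetric plays.*
- *(iv) In almost every environment, $\psi^*$ maximizes total welfare among symmetric plays.*

For example, the Petersen graph has girth five, so it satisfies these conditions exactly when $R\le3$. Clique trees are the networks that satisfy them for all $R$ at once.

*Proof that (i) implies (ii), (iii) and (iv).* By Theorem 1, it suffices to show that every $i$ is $R$-sheltered.

Suppose (S1) fails at $z$. Take two shortest paths from $z$ to $i$ that start with different links, and let $y$ be the first individual at which they meet again. They form a cycle of length $2d(z,y)\le2R-2$, and $z\not\sim y$. This contradicts (i).

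Suppose (S1) holds and (S2) fails at $v\sim v'$. This link and the two chains of parents, up to their first meeting, form a cycle of length at most $2R-3$. The cycle contains the unlinked pair $p(v),p(v')$, which again contradicts (i). □

### 4.2 A change that hurts nobody

For the converse, fix a link $u\sim x$. Define
$$K=\{k:1\le d(k,x)\le R-2\text{ and every shortest path from }k\text{ to }x\text{ contains }u\},$$
$$W=N_x\setminus\bar N_u,\qquad E=\{T_x=R-1,\ M_x=\{u,x\}\}.$$
Only members of $W$ can observe the action that $x$ takes on $E$. They do so in the last round, so nobody observes them in turn. Note that $W\cap K=\varnothing$.

**Definition 2.** (Exposure) An individual $k\in K$ *exposes* $w\in W$ if $w$ has a neighbor $y\ne x$ with $d(k,y)\le d(k,x)$. Call $w$ *exposed* if some $k\in K$ exposes her.

**Lemma 4.** *If (i) fails, then for some link $u\sim x$ some member of $W$ is exposed.*

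*Proof.* See Appendix A.4. □

Let $\beta$ be the strength of $a_u$ given $E$ under $\psi^*$. Modify $\psi^*$ as follows. On $E$, individual $x$ plays $s_x$ with probability $\alpha$ and $a_u$ otherwise. In round $R$, the members of $W$ use symmetric best responses. Let $V_w(\alpha)$ be the resulting payoff of $w\in W$. It is a maximum of affine functions of $\alpha$, so it is convex.

**Lemma 5.** *If $w\in W$ is not exposed, then $|V_w(\alpha)-V_w(\alpha')|\le\Pr(E)\,|\beta-b_x|$ for all $\alpha,\alpha'\in[0,1]$.*

*Proof.* See Appendix A.5. □

*Proof sketch for the converse in Theorem 2.* Make $x$ exactly indifferent, so that $\beta=b_x$ and $\psi^*$ corresponds to $\alpha=1/2$. Moving to $\alpha=1$ costs $x$ nothing. By Lemma 5, it leaves the payoffs of unexposed individuals exactly unchanged. An exposed individual can learn the news of some $k\in K$ without $x$, so she would rather see $s_x$. One environment can be chosen in which all exposed individuals strictly gain. Near the indifference, their gains exceed the total losses. The full proof is in Appendix A.6. □

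This improvement leaves every payoff before round $R$ unchanged. It therefore shows that Proposition 2 of Nguyen (2022), which rules out round-by-round improvements, needs a restriction such as tie-freeness. The proof there assumes that a symmetric rule must randomize evenly at a tie. Following one's own signal at a tie is also symmetric.

## 5 Asymmetric plays

**Definition 3.** (Nested networks) A network is *nested* if $\bar N_x\subseteq\bar N_y$ or $\bar N_y\subseteq\bar N_x$ for every link $x\sim y$.

Nestedness fails at a link exactly when there are $u\in N_x\setminus\bar N_y$ and $v\in N_y\setminus\bar N_x$. In that case $u,x,y,v$ induce a path or a cycle. So nested networks are those with no induced path or cycle on four individuals, known as trivially perfect graphs (Golumbic, 1978).

**Theorem 3.** *Fix $G$ and $R\ge3$.*

1. *If $G$ is nested, then $\psi^*$ is Pareto efficient among all plays in every tie-free environment.*
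2. *If $G$ is not nested, then on a nonempty open set of environments some play Pareto dominates $\psi^*$.*

*Hence $\psi^*$ is Pareto efficient among all plays in almost every environment if and only if $G$ is nested.*

*Proof of part 1.* Let $\psi$ give everyone at least her payoff under $\psi^*$. Run both plays on the same signals and arrival times, and mark variables under $\psi^*$ with a star. I show, by induction in decreasing order of degree, that $a_v=a_v^*$ almost surely on $\{T_v\le R\}$.

Consider $y\in M_v\setminus\{v\}$. If $\bar N_y$ strictly contains $\bar N_v$, then $a_y=a_y^*$ by the inductive hypothesis. Otherwise $\bar N_y\subseteq\bar N_v$. Then $y$ heard from no neighbor, because such a neighbor would belong to $\bar N_v$ and would have acted in round $T_v-2$. So $a_y^*=s_y$, and $a_y$ is a function of $a_y^*$, $T_v$ and the randomization device of $y$.

Thus $a_v$ is a function of $h_v^*$ and the randomization devices. These devices are independent of $(\theta,h_v^*)$, because $\psi^*$ does not randomize at any observation with inputs. With $\mu=\mathbb E[\theta\mid h_v^*]$,
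$$U_v(\psi)=\mathbb E[\mu a_v]\le\mathbb E|\mu|=U_v(\psi^*).$$
Equality must hold. Since $\mu\ne0$ on $\{T_v\le R\}$, this forces $a_v=\operatorname{sign}\mu=a_v^*$ there. So $\psi$ and $\psi^*$ give everyone the same payoff. □

*Proof sketch for part 2.* Take $u,x,y,v$ as above. Let $x$ be almost indifferent between $a_u$ and her own signal, and let her resolve disagreements in favor of $+1$. This costs her almost nothing, and it makes her negative action reveal two negative signals. Let $y$ do the same with $a_v$. The environment can be chosen so that every possible observer strictly gains, including $x$ and $y$, who observe each other. The full proof is in Appendix A.7. □

The four-cycle with one chord is nested, but it violates condition (i) when $R\ge3$. So "every environment" in Theorem 2(iii) cannot be replaced by "almost every environment". In the other direction, a network of diameter at least three is never nested. For $R\ge3$, on every clique tree of that diameter, the symmetry restriction is needed even for Pareto efficiency.

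## 6 Literature review

The closest work is Nguyen (2022). Step 3 of Appendix A.2 is that paper's induction, which rests on garbling in the sense of Blackwell (1953). The two cases in Appendix A.3 adapt its Examples 1 and 2. Theorem 3 combines the favor trading of its Examples 3 and 4 with the useful biases of its Example 6. Li and Tan (2020) obtain tree-like unions of cliques as the condition for correct learning in a different model, where individuals report beliefs and mistake their local network for the whole.

That selfish actions can hide information goes back to Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992). Sgroi (2002) shows that making some individuals act on their own signals can help later ones. Zhang et al. (2012) study how fusion and tie-breaking rules affect learning on relay trees.

Arieli, Sandomirskiy and Smorodinsky (2020) give a local sufficient condition, checkable through girth and degrees, for an individual to learn with high probability under a random order of moves. Dasaratha and He (2019) measure the loss from confounded sources with Gaussian signals. Noguchi et al. (2026) characterize the networks that are uniquely best for a given individual in some environment. These papers evaluate networks under equilibrium behavior. Here the network is fixed, and equilibrium behavior is compared with other feasible plays.

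## 7 Conclusion

Among symmetric plays, whether selfish aggregation is always best for an individual depends on the shortest paths that reach her within the available rounds. For the whole network, the only obstacle is an incomplete cycle of length at most $2R-2$. Once asymmetric plays are admitted and $R\ge3$, the relevant condition for Pareto efficiency in almost every environment is that neighborhoods be nested.

One classification remains open: the networks on which $\psi^*$ is Pareto efficient among *symmetric* plays in *almost every* environment. Theorems 2 and 3 show that this class contains all nested networks and all networks that satisfy (i). I do not determine the rest of it.

## A Appendix

### A.1 Proofs of Lemmas 1–3

*Lemma 1.* If $c$ is upstream of $v$ and $k\in S_c$, then
$$T_v\le\tau_k+d(k,v)\le\tau_k+d(k,c)+d(c,v)=T_v.$$
So $k\in S_v$, and $c$ lies on a shortest path from $k$ to $v$. Conversely, let $k\in S_v\setminus\{v\}$, and let $c$ come just before $v$ on a shortest path from $k$. Then $T_v-1\le T_c\le\tau_k+d(k,c)=T_v-1$. So $c\in M_v$ and $k\in S_c$. This proves part 1.

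Part 2 follows by induction on $T_v$. Resetting arrivals outside $K$ makes nobody act earlier. By part 1, it preserves the action rounds of $v$ and of the members of $M_v$, and it preserves the signal arrival of $v$ if $v\in M_v$. □

*Lemma 2.* The play $\psi^*(e)$ uses only the probabilities $0$, $1/2$ and $1$, so it takes finitely many values. For a fixed play, each quantity $\mathbb E[\theta\mathbf 1\{h_v=h\}]$ is a polynomial in $e$. A play that is not Bayesian at $e_0$ acts against the sign of one of these quantities with positive probability. It therefore fails to be Bayesian near $e_0$. □

*Lemma 3.* Fix one of the finitely many values of $\psi^*$. In this play, anyone whose only input is her signal copies it. Fix also a possible observation $h$ of $v$, with round $t$, nonempty set $M$ and inputs $(z_c)_{c\in M}$.

Consider the limit environment with $\tau_c=t-1$ for $c\in M\setminus\{v\}$, with $\tau_v=t$ if $v\in M$, and with no other arrivals. There,
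$$\mathbb E[\theta\mathbf 1\{h_v=h\}]=2^{-|M|-1}\Big(\prod_{c\in M}(1+z_cb_c)-\prod_{c\in M}(1-z_cb_c)\Big),$$
which is not identically zero in $b$. So environments with ties lie in the zero sets of finitely many nonzero polynomials. □

### A.2 Proof of Theorem 1, part 1

By (S1), the parent map defines a tree on $\{v:|v|\le r-1\}$. For each of its members, the chain of parents is the unique shortest path to $i$. Let $C(v)$ be the set of children of $v$ in this tree. Let $D(v)$ consist of $v$ and her descendants.

Call $(v,t)$ *in range* if $1\le t\le R$ and $t+|v|\le r$. Call a nonempty set $M$ *inward* for $v$ if $M\subseteq C(v)\cup\{v\}$.

**Step 1.** *If $(v,t)$ is in range and $T_v=t$, then $M_v$ is inward if and only if $S_v\subseteq D(v)$.*

Suppose $S_v\subseteq D(v)$. By Lemma 1, each $c\in M_v\setminus\{v\}$ lies on a shortest path to $v$ from a descendant of $v$. This path extends to a shortest path to $i$, so it is a chain of parents. Hence $c\in C(v)$.

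For the other direction, use induction on $t$. Let $M_v$ be inward and let $c\in M_v\setminus\{v\}$. Then $(c,t-1)$ is in range. Take any $u\in M_c\setminus\{c\}$. We have $T_u=t-2\ge1$, so $|c|\le r-t+1\le r-2$. Since $u\ne v=p(c)$, we have $|u|\ge|c|$.

Suppose $|u|=|c|$. Then $T_{p(u)}\le t-1$, so $p(u)\ne v$. By (S2), $p(u)\sim v$, and hence $p(u)\in M_v$. But $p(u)$ has the same depth as $v$, which contradicts inwardness.

Thus $u\in C(c)$, and $M_c$ is inward. By induction, $S_c\subseteq D(c)$. Lemma 1 now gives $S_v\subseteq D(v)$.

**Step 2.** *Reduction to the tree.*

Define a *tree process* in which each individual can hear only from her children. It uses the same rules, signals, arrivals and randomization devices. Mark its variables with primes, so that
$$T'_v=\min_{k\in D(v)}\{\tau_k+d(k,v)\}.$$
Let $B(v,t)$ be the event that $\tau_k+d(k,v)>t$ for all $k\notin D(v)$. For $(v,t)$ in range, Step 1 gives
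$$\{T_v=t,\ M_v\text{ inward}\}=\{T'_v=t\}\cap B(v,t).\tag{2}$$

On this event, $M_v=M'_v$. Indeed, a child $c\in M_v$ has $S_c\subseteq D(c)$, so $T'_c=t-1$. Conversely, a child with $T'_c=t-1$ has $T_c\le t-1$, so she belongs to $M_v$. In both processes, $v$ has her own signal exactly when $\tau_v=t$. Induction on $t$ then shows that the inputs and the action of $v$ also agree in the two processes.

The event $B(v,t)$ has positive probability. It is independent of $\theta$ and all variables indexed by $D(v)$, taken jointly. So for inward $M$, the law of $\theta$ and the inputs given $(T_v,M_v)=(t,M)$ equals their law in the tree process given $(T'_v,M'_v)=(t,M)$. In particular, $\psi^*$ is Bayesian in the tree process at every pair in range.

**Step 3.** *Comparison on the tree.*

For a symmetric play $\psi$, let $\beta_v^t(\psi)$ be the strength of $a'_v$ given $T'_v=t$. Symmetry makes this the same in both states. I claim that $|\beta_v^t(\psi)|\le\beta_v^t(\psi^*)$ for all pairs in range.

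Use induction on $t$, and condition on $(T'_v,M'_v)=(t,M)$. This event is an intersection of independent events, one for $\tau_v$ and one for each child's subtree. So the inputs are independent given $\theta$, and the action of a child $c\in M$ has strength $\beta_c^{t-1}(\psi)$.

Starting from the inputs under $\psi^*$, multiply the action of each such child by an independent random sign with mean
$$\beta_c^{t-1}(\psi)/\beta_c^{t-1}(\psi^*)\in[-1,1],$$
reading $0/0$ as $0$. This reproduces the joint law of $\theta$ and the inputs under $\psi$. Hence the payoff under $\psi$, and its negative, can both be attained from the inputs under $\psi^*$. Since $\psi^*$ uses those inputs optimally, averaging over $M$ proves the claim.

Finally, let $t\le\min\{r,R\}$. On $\{T_i=t\}$ the set $M_i$ is inward, so (2) gives $U_i^t(\psi)=\Pr(T_i=t)\,\beta_i^t(\psi)$. The claim completes the proof. □

### A.3 Proof of Theorem 1, part 2

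By Lemma 2, it suffices to find a limit environment in which one symmetric play gives $i$ more than every symmetric Bayesian play. Arrival times not specified below are $\infty$. Rules not specified are arbitrary symmetric rules.

**Case 1: (S1) fails.** Some $z$ with $|z|\le R-1$ has shortest paths $P$ and $P'$ to $i$ that start with different links. Let $x$ follow $z$ on $P$, and let $y$ be the first individual after $z$ on both paths. Set
$$\tau_z=1,\qquad\tau_x=2,\qquad\tau_y=1+d(z,y).$$
Let $b_z=0.6$, and let all other strengths be $0.5$. Then $T_v=1+d(z,v)$ for all $v$.

In a Bayesian play, everyone with an input plays $s_z$. This follows by induction on rounds, since all observed actions equal $s_z$, which outweighs any other single signal. So $i$ obtains $0.6$.

Now let $z$ and $x$ play their own signals. Let $y$ take the majority of her signal and the actions of her predecessors on $P$ and $P'$. Let everyone else on $P$, and everyone on $P'$ strictly between $z$ and $y$, copy her predecessor on that path. By (1), $i$ obtains $0.725$.

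**Case 2: (S1) holds and (S2) fails.** There are $z\sim v$ of equal depth $\ell\le R-2$ such that $x=p(v)$ is neither equal nor linked to $p(z)$. Then $\ell\ge2$ and $d(z,x)=2$.

Let $M=N_z\cap N_x$ and $m=|M|\ge1$. A member of $M$ has depth $\ell-1$ or $\ell$, and she is not $p(z)$. So she is a child of $x$.

Let $\tau_z$ be $1$ or $\infty$ with equal probabilities. Set $\tau_c=2$ for $c\in M$, and $\tau_x=3$. Take $b_z=1$, $b_c=0$ for $c\in M$, and $b_x=1/3$. Whatever $\tau_z$ is, $x$ acts in round 3 with observation set $M\cup\{x\}$.

By Lemma 1 and uniqueness of shortest paths, news reaches $i$ as follows.

- If $\tau_z=1$, it travels along the chain of parents from $z$, and $T_i=\ell+1$.
- If $\tau_z=\infty$, it travels along the chain of parents from $x$, and $T_i=\ell+2\le R$.

In each case, everyone after the start of the chain has her predecessor's action as her only input.

Consider a symmetric Bayesian play. If $\tau_z=1$, all members of $M$ play $\theta$. If $\tau_z=\infty$, their actions are independent fair coins. So a unanimous profile on $M$ gives a posterior mean of absolute value $1/(1+2^{1-m})\ge1/2>b_x$, and $x$ follows it. At any other profile she follows her signal.

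Given $\tau_z=\infty$, her action therefore has strength $(1-2^{1-m})/3<1/3$, and $a_i$ is a garbling of it. Thus $U_i<\frac12+\frac16$.

Now let $x$ play her signal, and let everyone with a single input copy it. This gives $U_i=\frac12+\frac16$. □

### A.4 Proof of Lemma 4

Let $v_0,\dots,v_{L-1}$ be a shortest incomplete cycle, so that $4\le L\le2R-2$. If $L=4$, label it so that $v_0\not\sim v_2$.

If $L\ge5$, the cycle has no chord. To see this, note that a chord would split it into two shorter cycles, both complete. An unlinked pair would then have one member on each side. Together with the ends of the chord, this pair would form an incomplete four-cycle.

Put $m=\lceil L/2\rceil\le R-1$, and set
$$k=v_0,\quad u=v_{m-2},\quad x=v_{m-1},\quad w=v_m,\quad y=v_{m+1}.$$
Then $w\in W$, and the path $P=(v_0,\dots,v_{m-1})$ is induced.

I claim that $P$ is the unique shortest path from $k$ to $x$. Since $P$ is induced, any other such path $Q$ of length at most $m-1$ misses an interior member $c$ of $P$. Some segment of $Q$ then joins the two sides of $P\setminus\{c\}$ without otherwise meeting $P$. With a segment of $P$, it forms a cycle of length at most $2(m-1)<L$. This cycle contains the two neighbors of $c$ on $P$, who are not linked. This contradicts the choice of $L$.

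Thus $k\in K$ and $d(k,x)=m-1$. Going around the cycle the other way gives $d(k,y)\le L-m-1\le m-1$. So $k$ exposes $w$. □

### A.5 Proof of Lemma 5

Let $J=N\setminus(K\cup\{x\})$. By part 1 of Lemma 1,
$$E=\Big\{\min_{k\in K}[\tau_k+d(k,x)]=R-1\Big\}\cap\{\tau_x=R-1\}\cap\{\tau_j+d(j,x)\ge R\ \ \forall j\in J\}.\tag{3}$$
Everyone other than $x$ on a shortest path from a member of $K$ to $x$ belongs to $K$. So on $E$, everyone upstream of $u$ belongs to $K$.

Let $w$ be unexposed, and let $y\in N_w\setminus\{x\}$. On $E$, every $c\in K$ satisfies
$$T_c+d(c,y)>T_c+d(c,x)\ge R-1.$$
Also $T_x+d(x,y)\ge R$. So if $y$ acts before round $R$, everyone upstream of her belongs to $J$. It follows that on $E$, the variables $T_w$ and $M_w$ are determined by $\tau_J$.

Fix $M$ such that $F=E\cap\{T_w=R,\ M_w=M\}$ has positive probability. Then $F$ is the intersection of the first event in (3) with an event that involves only arrivals outside $K$.

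On $F$, consider three objects: $a_u$, the signal $s_x$, and the inputs of $w$ other than $a_x$. Given $\tau$ and $\theta$, they depend on disjoint sets of signals and randomization devices. By part 2 of Lemma 1, the conditional law of the first depends on $\tau$ only through $\tau_K$, and that of the third only through $\tau_J$. Hence the three objects are independent given $F$ and $\theta$, and $a_u$ has strength $\beta$ given $F$.

So on $F$, changing $\alpha$ only changes the strength of one independent input, by at most $|\beta-b_x|$. For any fixed rule of $w$, this changes her conditional payoff by at most the same amount. Outside these events her observation is unaffected. Sum over $M$ and maximize over her rules for round $R$. □

### A.6 The converse in Theorem 2

Take the link given by Lemma 4, and let $n=|K|-1$. Constants in $O(\cdot)$ depend only on $G$ and $R$.

**The design.** Fix $\gamma\in[0,1/20]$ and a small $\delta>0$. Let $\lambda\in[n/2,2n]$ if $n\ge1$, and let $\lambda=1$ if $n=0$. Define a limit environment as follows.

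- The strengths are $b_x=1/2-\gamma$, and $b_k=3/5$ for $k\in K\setminus\{u\}$. If $n=0$, then $b_u=1/2$. All remaining strengths are $2/5$.
- The signal of $x$ arrives in round $R-1$.
- The signal of $k\in K$ arrives in round $R-1-d(k,x)$ with probability $\pi_k$, and in round $R$ otherwise. Here $\pi_u=\lambda\delta$, and $\pi_k=\delta$ for $k\ne u$.
- All other signals arrive in round $R$.

Consider any environment whose parameters are within $\delta^2$ of this design. In *scenario $\varnothing$*, $\tau_x=R-1$ and all other signals arrive in round $R$. *Scenario $k$* is the same, except that $\tau_k=R-1-d(k,x)$. Scenario $k$ has probability $\pi_k+O(\delta^2)$ and is contained in $E$. Scenario $\varnothing$ is disjoint from $E$. All remaining events together have probability $O(\delta^2)$.

**Play before round $R$.** For small $\delta$, under $\psi^*$, everyone other than $x$ who acts before round $R$ in scenario $k$ plays $s_k$.

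To see this, use induction on rounds. The individual's inputs all equal $s_k$. Such a unanimous observation receives probability of order $\delta$ from the scenarios $k'\in K$ that generate it. Each of these gives a posterior mean of at least $2/5-\delta^2$ in the direction of the inputs. The observation receives no probability from scenario $\varnothing$, and only $O(\delta^2)$ from other events. So she follows her inputs.

Consequently,
$$\Pr(E)=\sum_k\pi_k+O(\delta^2),\qquad\beta=\frac{\sum_k\pi_kb_k}{\sum_k\pi_k}+O(\delta).\tag{4}$$

**Payoffs of observers.** Let $w\in W$, and first take $\alpha=0$. In scenario $\varnothing$ she sees only $s_x$ and $s_w$. In scenario $k$ she sees only copies of $s_k$ and possibly $s_w$. Even if she were told the scenario, she could obtain at most $b_x$ in the first case and $b_k+O(\delta^2)$ in the second. By (4),
$$V_w(0)\le b_x+\Pr(E)(\beta-b_x)+O(\delta^2).\tag{5}$$

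Now take $\alpha=1$, and consider the following rule for round $R$. If $w$ hears from no neighbor except $x$, she copies $a_x$. Otherwise she takes the majority of $a_x$, her signal, and the action of one other neighbor.

This rule yields $b_x$ in scenario $\varnothing$, and in every scenario $k$ such that $k$ does not expose $w$. If $k$ exposes $w$, there are two cases.

- If $d(k,w)\le d(k,x)$, then $k\ne u$. She acts before round $R$, plays $s_k$, and obtains at least $3/5-\delta^2$.
- Otherwise she hears from a neighbor other than $x$ in round $R$. She takes the majority of $s_k$, $s_x$ and $s_w$. By (1), she obtains at least $0.568-O(\delta^2)$.

In both cases she obtains at least $b_x+1/20$ for small $\delta$. Since $\pi_k\ge\delta/2$, every exposed $w$ has
$$V_w(1)\ge b_x+\delta/40-O(\delta^2).\tag{6}$$

**Failure of (iii).** Take $\gamma=0$ and the designed strengths. Mix each designed arrival distribution with the uniform distribution, giving the latter weight $\delta^2$. I show that $\beta=b_x=1/2$ can be arranged exactly.

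If $n=0$, then on $E$ the only source of $u$ is herself. So $\beta=b_u=1/2$.

If $n\ge1$, then (4) gives $\beta>1/2$ at $\lambda=n/2$ and $\beta<1/2$ at $\lambda=2n$, for small $\delta$. Changing $\lambda$ only moves probability between $\tau_u=R-2$ and $\tau_u=R$. By induction on rounds, this leaves all rules of $\psi^*$ through round $R-2$ unchanged. Indeed, the observations of others in those rounds are unaffected, while the probability of each observation of $u$ is multiplied by a positive factor that does not depend on $\theta$. Hence $\beta$ is continuous in $\lambda$, and it equals $1/2$ for some $\lambda$.

On $E$, the two inputs of $x$ are now conditionally independent and equally strong. So $\psi^*$ corresponds to $\alpha=1/2$, and moving to $\alpha=1$ leaves the payoff of $x$ unchanged. It also leaves unchanged the payoffs of all others outside $W$ and, by Lemma 5, those of the unexposed members of $W$.

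For an exposed $w$ and small $\delta$, (5) and (6) give $V_w(1)>V_w(0)$. By convexity,
$$U_w(\psi^*)=V_w(\tfrac12)\le\tfrac12V_w(0)+\tfrac12V_w(1)<V_w(1).$$
At least one individual is exposed, so this is a symmetric Pareto improvement.

**Failure of (iv).** Take $\lambda=\max\{n,1\}$. Choose a small $\gamma>0$, and then $\delta$ much smaller than $\gamma$. In every environment within $\delta^2$ of the design, (4) gives $\beta-b_x=\gamma+O(\delta)>0$. So $\psi^*$ corresponds to $\alpha=0$.

Move to $\alpha=1$. Individual $x$ loses $\Pr(E)(\beta-b_x)=O(\gamma\delta)$. By Lemma 5, each unexposed member of $W$ loses no more than that. By (5) and (6), each exposed member gains at least $\delta/40-O(\gamma\delta)$. Nobody else is affected. So total welfare rises on a nonempty open set of environments. □

### A.7 Proof of Theorem 3, part 2

Take $x\sim y$, $u\in N_x\setminus\bar N_y$ and $v\in N_y\setminus\bar N_x$. Let
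$$Z=(N_x\setminus\bar N_u)\cup(N_y\setminus\bar N_v).$$
Then $x,y\in Z$ and $u,v\notin Z$. For small $\delta>0$, define a limit environment as follows.

- The strengths are $b_u=b_v=1/2+\delta^4$. All others are $1/2$.
- Each of $\tau_u,\tau_v$ is $R-2$ with probability $\delta$, and $\infty$ otherwise.
- Each of $\tau_x,\tau_y$ is $R$ with probability $\delta^2$, and $R-1$ otherwise.
- Any other individual has arrival time $R$ if she is linked to exactly one of $x,y$, and $\infty$ otherwise.

Let $\psi$ be any symmetric Bayesian play at this limit environment. In round $R-2$, $u$ and $v$ play their signals. In round $R-1$, anyone with a single input copies it. Also, $x$ copies $a_u$ whenever she sees it, and $y$ copies $a_v$ whenever she sees it.

**The modification.** In round $R-1$, let $x$ play $\max\{a_u,s_x\}$ when $M_x=\{u,x\}$. Let $y$ play $\max\{a_v,s_y\}$ when $M_y=\{v,y\}$. In round $R$, let $w\in Z$ act as follows.

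- If she is linked to both $x$ and $y$, she plays $\min\{a_x,a_y\}$.
- Suppose she is linked to $x$ but not to $y$, which includes the case $w=y$. If she hears from no other neighbor, she plays $\min\{a_x,s_w\}$. Otherwise she takes the majority of $a_x$, $s_w$ and the action of one other neighbor.
- If she is linked to $y$ but not to $x$, she uses the preceding rule with $y$ in place of $x$.

When a required input is missing, she keeps her old rule.

Only members of $Z$ can observe a changed action. So in *every* environment, all other payoffs are exactly unchanged. Before round $R$, only the payoffs of $x$ and $y$ change. At the limit environment each falls by $O(\delta^4)$, because the maximum of two signals yields the average of their strengths.

**Gains in round $R$.** Fix $w\in Z$ and condition on $\tau_w\ge R$, which is necessary for her to act in round $R$. With conditional probability $1-O(\delta^2)$, each member of $\{x,y\}\setminus\{w\}$ has her signal in round $R-1$, and at most one of $u,v$ receives a signal. Call the three resulting scenarios $\varnothing$, $u$ and $v$. The last two each have conditional probability $\delta+O(\delta^2)$.

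At a cost of $O(\delta^4)$, evaluate payoffs with all strengths equal to $1/2$. For three conditionally independent signals $A,B,C$ of that strength,
$$\mathbb E\big[\theta\min\{\max\{A,B\},C\}\big]=\mathbb E\big[\theta\max\{A,\min\{B,C\}\}\big]=\frac{45}{64}-\frac7{64}=\frac{19}{32}.\tag{7}$$

Suppose first that $w$ is linked to both $x$ and $y$, so that she has no signal.

- In scenario $\varnothing$ she sees $s_x$ and $s_y$. The new rule yields $1/2$, which is optimal.
- In scenario $u$, if $w\sim u$, she acts before round $R$ and nothing changes. If $w\not\sim u$, then under $\psi$ she sees only $s_y$ and copies of $s_u$, so she obtains at most $1/2$. She now plays $\min\{\max\{s_u,s_x\},s_y\}$ and obtains $19/32$.
- Scenario $v$ is the mirror image.

Since $w\in Z$, she gains in at least one of the last two scenarios.

Suppose next that $w$ is linked to $x$ but not to $y$. Then $w\notin\bar N_u$, and her signal arrives in round $R$.

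- In scenario $\varnothing$ she sees $s_x$ and $s_w$, and the new rule is optimal.
- In scenario $v$, she either acts before round $R$, or sees $s_x$, $s_w$ and possibly copies of $s_v$. In the first case nothing changes. In the second, the new rule is optimal.
- In scenario $u$, under $\psi$ she sees only $s_w$ and copies of $s_u$, so she obtains at most $1/2$. She now plays either $\min\{\max\{s_u,s_x\},s_w\}$ or the majority of $s_u$, $\max\{s_u,s_x\}$ and $s_w$. That majority equals $\max\{s_u,\min\{s_x,s_w\}\}$. By (7), she obtains $19/32$ either way.

The case in which $w$ is linked to $y$ but not to $x$ is the mirror image.

Thus every $w\in Z$ has a conditional gain of at least $3\delta/32-O(\delta^2)$. For $w\notin\{x,y\}$, the conditioning event is certain. For $x$ and $y$ it has probability $\delta^2$, so their net gain is at least $3\delta^3/32-O(\delta^4)$. These bounds are uniform over $\psi$.

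Fix $\delta$ so small that all members of $Z$ strictly gain. By Lemma 2, the same modification of $\psi^*$ strictly helps all of them in every environment near the limit environment. It leaves all other payoffs unchanged, so it is a Pareto improvement on a nonempty open set. The last sentence of Theorem 3 follows from parts 1 and 2 and Lemma 3. □
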